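\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\nxt}{\mathit{next}}

\begin{document}

\title{How Powerful are Decoder-Only Transformers Under a Context-Free Output Format?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proofs of Turing completeness let a decoder-only transformer write whatever it needs, but applications prescribe the form of its response. We determine the cost of this restriction for every context-free format. Consider fixed log-precision transformers with $L$ layers, where $L$ exceeds an absolute constant. Simulating $t$ steps of a random-access Turing machine, with $t$ given in the prompt, takes $\Theta(t)$ tokens in the worst case if the format has exponential growth. It takes $2^{\Theta(t/L)}$ tokens if the format is infinite with polynomial growth, and is impossible in general if the format is finite. The constructions use hardmax attention and gated feed forward networks. The lower bounds also cover softmax and need no complexity assumption, but their prompts are exponentially longer than $t$. In this setting we prove a worst-case form of Roberts's conjecture that format restrictions force models to be large.
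\end{abstract}

\section{Introduction}

Small transformers are computationally universal, yet useful language models are very large. After giving a universality construction for decoder-only models, Roberts \cite{roberts} proposed an explanation. Such a model has one tape, can only append to it, and must use it for both its work and its answer. An application which prescribes the output may leave no room for the work. He suggested that this could destroy Turing completeness, and conjectured that it forces models to obtain through size what they could otherwise obtain through recursion.

In this paper we identify the context-free formats for which this happens. We count the tokens needed to simulate $t$ steps of a random-access Turing machine. Our constructions use hardmax attention and gated feed forward networks, and a fixed model always has logarithmic precision.

\begin{enumerate}
\item We prove a trichotomy. With $t$ given in the prompt, the optimal worst-case cost for a fixed model with $L\ge L_0$ layers is $\Theta(t)$, $2^{\Theta(t/L)}$, or infinite, according to the growth of the format.
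\item We show that Turing completeness survives every infinite context-free format, even a single repeated filler token.
\item We show that under a format of polynomial growth, responses of polynomial length require depth $\Omega(\sqrt{t/\log t})$ or $2^{\Omega(t/L^2)}$ bits per position, on some prompts of length $O(2^t)$.
\item We show that growth no longer decides the matter when $t$ is withheld. There is then a format with exponential cost whose reversal has linear cost.
\end{enumerate}

The lower bounds are unconditional. They concern machines which inspect a small part of a long prompt.

\section{Background}

\subsection{Three Kinds of Format}

A \textit{format} is a nonempty language $F$ over a finite token alphabet $\Gamma$. A \textit{permitted response} is a word of $F$ followed by one of two verdict tokens, \textsf{yes} or \textsf{no}, which lie outside $\Gamma$. Let $G_F(T)$ be the number of words of $F$ of length at most $T$.

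A language is \textit{bounded} if it is contained in $w_1^*\cdots w_d^*$ for some nonempty words $w_j$. In that case $G_F(T)\le(T+1)^d$. We call a context-free format \textit{sparse} if it is infinite and bounded, and \textit{dense} if it is not bounded. Dense formats have exponential growth (Theorem~\ref{thm:loops}). A multiple-choice answer is a finite format, a row of dots is sparse, and any schema with a free text field is dense. The three cases can be told apart in polynomial time from the grammar \cite{growth}.

\subsection{Related Theoretical Work on Transformers}

P\'erez et al.\ \cite{perez} proved Turing completeness for encoder-decoder transformers. Merrill and Sabharwal \cite{cot} showed that a decoder can simulate one machine step per generated token. Both constructions choose their own output language. We reuse their method of recovering a tape from a list of transitions.

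The closest work on formats is that of Banerjee et al.\ \cite{crane}. They showed that a finite format confines a log-precision transformer to $\mathsf{TC}^0$, and that adding a reasoning field to the grammar restores its power. They left open whether their bound extends to infinite formats. Filler tokens were studied in \cite{dots}, and polynomially many of them give exactly uniform $\mathsf{TC}^0$ in the model of \cite{padding}. We take from those papers the idea of letting filler positions enumerate candidates. Such circuit bounds separate formats only under unproved assumptions such as $\mathsf{TC}^0\ne\mathsf{P}$.

Chen, Peng, and Wu \cite{cpw} proved an unconditional bound for multi-layer decoders: an $L$-layer model which answers at once needs width $n^{2^{-4L}}$ for a composition task on $n$ tokens. Our lower bound takes three ideas from them. These are tables of decreasing size, a query placed after the tables, and alternative tables which share one transcript. Their dependence on $L$ is too weak to match our construction. We therefore use a tree, as in \cite{vw}, and give a self-contained round elimination argument in the manner of \cite{mnsw}.

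\section{Definitions \& Approach}

\subsection{Machines}

A \textit{machine} is a deterministic multi-tape Turing machine with random access to an input $x\in\{0,1\}^*$, following \cite{cks}. One tape, initially zero, holds a binary address $a$ with its lowest bit in cell $0$. At each step the machine sees the input symbols at distance $a$ from the left and right ends of $x$, or blanks if $a\ge|x|$. It can copy $x$ to a work tape in $O(|x|+1)$ steps, so ordinary Turing machines are included.

A \textit{transition} is an entry of the transition table. It specifies the old and new states, the symbols read and written, and the moves. We code transitions by $\beta$ bits. The initial state is not halting, and a halted machine continues with idle transitions.

\subsection{Prompts and Cost}

The prompt is $x\,\#^t\,\$$, where $\#,\$\notin\Gamma$ and $t$ is the \textit{deadline}. A model \textit{simulates $M$ under $F$ at cost $T(t)$} if, whenever $M$ halts on $x$ within $t$ steps, the response is permitted, has at most $T(t)$ tokens, and ends in the verdict of $M$. Simulation \textit{without a deadline} is the same requirement with the prompt $x\,\$$.

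\subsection{The Transformers We Construct}

The input at position $i\ge1$ is a token embedding with the number $i$ in one further coordinate. Each layer applies causal multi-head attention and then a feed forward network (FFN), both with residual connections. A head averages the values at the positions of greatest dot-product score. The FFN uses gated units $\relu(\ell_1)\cdot\ell_2$ with $\ell_1,\ell_2$ affine \cite{glu}. Weights are rational and decoding is greedy. We call this a \textit{hardmax transformer}.

\subsection{The Models We Bound}

A \textit{model} with $L$ layers and \textit{width} $s$ gives position $i$ states $h_i^0,\dots,h_i^L$ of $s$ bits each. The state $h_i^0$ depends on $i$ and its token. The state $h_i^\lambda$ is computed by an arbitrary scan which knows $i$ and $h_i^{\lambda-1}$, and reads $h_1^{\lambda-1},\dots,h_i^{\lambda-1}$ in order, along with their indices. The scan carries at most $s$ bits from one position to the next. The next token is any function of $i$, $h_i^L$, and the response so far.

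This includes softmax and hardmax transformers with any position encoding, normalization, and FFN. With $H$ heads, dimension $d$, and $p$-bit arithmetic, they have width $O(Hd(p+\log N))$ on contexts of length at most $N$. The decoding rule may apply a grammar mask. A \textit{fixed model} has constant $L$ and width $O(\log N)$. All the transformers constructed below are fixed models. Logarithms are base two.

\subsection{Proof Approach}

In a dense format, we record transitions in the choices which the grammar leaves open. In a sparse format, we let the positions of the response enumerate possible computations. For the lower bound, we run the model on all short permitted responses at once. If there are few of them, this takes $L$ passes over the stored prompt states with little memory. We give a task which requires more passes.

\section{Classification of Context-Free Formats}

We state the main results and prove them from the supporting theorems which follow.

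\begin{theorem}[Format trichotomy]\label{thm:main}
There are a constant $L_0$ and a machine $M^*$ such that the following hold for every context-free format $F$ and every fixed $L\ge L_0$.
\begin{enumerate}
\item If $F$ is dense, every machine is simulated under $F$ by an $L$-layer hardmax transformer at cost $O(t)$. Every fixed model simulating $M^*$ under $F$ has cost $\Omega(t)$.
\item If $F$ is sparse, every machine $M$ is simulated under $F$ by an $L$-layer hardmax transformer at cost $O(2^{C_Mt/L})$. Every fixed $L$-layer model simulating $M^*$ under $F$ has cost at least $2^{c_Ft/L}$ for all large $t$. The positive constants $C_M$ and $c_F$ depend only on $M$ and $F$ respectively.
\item If $F$ is finite, no fixed model simulates $M^*$ under $F$.
\end{enumerate}
The lower bounds hold for every $L\ge1$. All claims also hold without a deadline, except for the upper bound in (1) when $F$ is not regular.
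\end{theorem}

\begin{theorem}[Size bound for any format]\label{thm:size}
There is a constant $c>0$ with the following property. Let $F$ be any format, let $t\ge2$, and let $L^2\log t\le ct$. Suppose an $L$-layer model has width at most $2^{ct/L^2}$ on contexts of length at most $2^{t+2}$. If it simulates $M^*$ under $F$ at cost $T$ for this value of $t$, with or without a deadline, then
\begin{equation}\label{eq:size}
\max\{T,\,2G_F(T)\}>2^{ct/L}.
\end{equation}
\end{theorem}

\subsection{Proof}

Suppose \eqref{eq:size} fails. Apply Theorem~\ref{thm:hard} with $\sigma$ empty and $\rho=\#^t\$$ or $\rho=\$$. Let $Z$ consist of the permitted responses of length at most $T$, labeled by their verdicts. The model is then correct with probability less than $2/3$, a contradiction. This proves Theorem~\ref{thm:size}.

A fixed model has width $O(t)$ on these contexts, so it satisfies \eqref{eq:size} for all large $t$. If $F$ is finite, we may take $T$ constant, and \eqref{eq:size} is impossible. If $F$ is sparse, then $G_F(T)\le(T+1)^d$ gives $T\ge2^{ct/(2dL)}$ for large $t$. For any $F$, the bound $G_F(T)\le(|\Gamma|+1)^T$ gives $T=\Omega(t)$.

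The upper bound in (1) follows from Theorems~\ref{thm:loops} and~\ref{thm:dense}. The upper bound in (2) is Theorem~\ref{thm:filler} with $m=\lfloor L/C_0\rfloor\ge L/(2C_0)$. We take $L_0\ge C_0$ large enough for Theorem~\ref{thm:dense}, and let unused layers act as the identity.

\subsection{Theorems for the Upper Bounds}

\begin{theorem}[Loops in a grammar]\label{thm:loops}
Every infinite context-free format contains $\{pu^ryv^rq:r\ge0\}$ for some words $p,u,y,v,q$ with $u$ nonempty. Every dense format contains all the words
\begin{equation}\label{eq:loops}
p\,u_{b_1}\cdots u_{b_r}\,y\,v_{b_r}\cdots v_{b_1}\,q,\qquad b_1\cdots b_r\in\{0,1\}^*,
\end{equation}
for some words with $|u_0|=|u_1|$, $|v_0|=|v_1|$, and $(u_0,v_0)\ne(u_1,v_1)$. If it is also regular, we may take $u_0\ne u_1$.
\end{theorem}

\begin{IEEEproof}
The first claim is the pumping lemma. If the left pumped word is empty, use the right one as $u$.

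For the second, take a grammar with no useless symbols. Ginsburg and Spanier \cite{gs} (see \cite[Ch.~5]{ginsburg}) proved that its language is bounded if and only if, for every nonterminal $A$, any two derivations $A\Rightarrow^*x_0Ay_0$ and $A\Rightarrow^*x_1Ay_1$ with terminal words $x_j,y_j$ satisfy $x_0x_1=x_1x_0$ and $y_0y_1=y_1y_0$. Choose two derivations violating this, and compose them in both orders:
\[
(u_0,v_0)=(x_0x_1,y_1y_0),\quad (u_1,v_1)=(x_1x_0,y_0y_1).
\]
Choose $p,y,q$ so that the start symbol derives $pAq$ and $A$ derives $y$. For a regular language, use a right-linear grammar. Then $y_0,y_1$ are empty, so $u_0\ne u_1$.
\end{IEEEproof}

A \textit{register} is a coordinate which holds an integer at every position. Initially the registers hold $i$ and the one-hot token. Each operation writes to fresh coordinates. The \textit{offset} of a position is its index minus that of $\$$. Thus the position at offset $o$ emits token $o+1$ of the response.

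\begin{theorem}[Register operations]\label{thm:ops}
With an absolute constant number of layers, a hardmax transformer can do any of the following at every position $i$.
\begin{enumerate}
\item Add, multiply, or compare registers, or apply a fixed finite table to them.
\item Sum a register over all positions $j\le i$.
\item Copy registers from the last position $j\le i$ at which specified registers equal specified registers of $i$, or report that there is none.
\item Compute $\lfloor a/b\rfloor$ and $\lfloor\sqrt a\rfloor$ for $0\le a\le i$ and $b\ge1$.
\item Mark the positions whose index, or whose offset, is $\mu_e=4^e+2^{e+1}$ for some $e\ge0$, and store $e$ and $2^e$ there.
\item For $0\le a\le i$, decide whether $2^a\le i$, and if so compute $2^a$.
\end{enumerate}
A transformer assembled from these operations is a fixed model.
\end{theorem}

\begin{IEEEproof}
(1) We have $ab=\relu(a)b-\relu(-a)b$. For integers, the indicator of $a\ge b$ is $\relu(a-b+1)-\relu(a-b)$. A table is a linear combination of equality tests on a linear code of its arguments.

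(2) A head with constant score returns the average, which the FFN multiplies by $i$.

(3) Let $P$ be an integer polynomial of bounded degree in the registers of $i$ and $j$. The score $j-(i+1)P$ is a dot product of vectors of monomials computed by (1). Its unique maximizer is the last $j$ minimizing $P$. Take $P$ to be the sum of squared differences, and test the copied registers for equality. With (2), this also finds the first position carrying a flag. In particular, positions from $\$$ onward can obtain their offset, $|x|$, and the deadline.

(4) Minimize $(bj-a)^2$ in the same way, and subtract one from $j$ if $bj>a$. For the root, minimize $(j^2-a)^2$ and subtract one if $j^2>a$.

(5) Write the index or positive offset as $a^2+r$ with $0\le r\le2a$. Call the position spoiled if $r$ is an odd divisor of $a$ greater than one. Mark it if $r=2a$ and no position with the same $a$ is spoiled. This happens exactly when $a$ is a power $2^e$. Counting marks gives $e$.

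(6) Use a table for $a\le2$. Otherwise let $e=\lfloor a/3\rfloor\ge1$, so that $\mu_e\le8^e\le2^a$. If the mark at index $\mu_e$ has not yet occurred, then $2^a>i$. If it has, copy $2^e$, compute $2^a=(2^e)^3\,2^{a-3e}$, and compare with $i$.

On every context of length at most $N$, all registers and scores are integers of size $N^{O(1)}$. The averages in (2) have denominator at most $N$ and are not read by later heads. A scan needs only the best score, the number of maximizers, and the sum of their values. Hence the width is $O(\log N)$.
\end{IEEEproof}

A \textit{group} is a set of positions at or after $\$$, numbered $\tau=0,1,\dots$ from left to right. Different groups lie in disjoint intervals. Registers record membership, the name of the group, and $\tau$. Each member $\tau\ge1$ holds a \textit{digit} $d_\tau\in\{0,\dots,2^\beta-1\}$.

\begin{theorem}[The next transition]\label{thm:next}
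Fix a machine $M$. An absolute constant number of layers computes a register $\nxt_\tau$ at each member of each group, with the following property. If $d_1,\dots,d_\tau$ are the first $\tau$ transitions of $M$ on $x$, then $\nxt_\tau$ is transition $\tau+1$.
\end{theorem}

\begin{IEEEproof}
To sum over members $1,\dots,\tau$, set all non-members' contributions to zero, take a global sum, and subtract its value at member $0$.

The current state is given by $d_\tau$, or is the initial state if $\tau=0$. Summing moves gives each head position. Subtracting the last move gives the cell written by step $\tau$. The symbol under a head is the one written by the last member of the group which wrote that cell. If there is no such member, it is the initial symbol.

Each step changes one address cell $j$ by some $\delta\in\{-1,0,1\}$. Let $a$ be the sum of $\delta2^j$ over the steps with $2^j\le|x|$. Let $a'$ be the sum of $\delta$ over the other steps, so $a'$ counts the ones in the higher cells. If $a'>0$ or $a\ge|x|$, the machine sees blanks. Otherwise it sees the tokens at positions $a+1$ and $|x|-a$.

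A table now gives $\nxt_\tau$. All tapes are handled by parallel heads, so the number of layers does not depend on $M$.
\end{IEEEproof}

\begin{theorem}[Computing in the choices of a format]\label{thm:dense}
Let $F$ contain a family \eqref{eq:loops} as in Theorem~\ref{thm:loops}. Every machine is simulated under $F$ at cost $O(t)$ by a hardmax transformer with an absolute constant number of layers. If $u_0\ne u_1$, no deadline is needed.
\end{theorem}

\begin{IEEEproof}
Suppose $u_0\ne u_1$, and let $\lambda=|u_0|$. Fix a place at which the two words differ. The token at that place in a block $u_b$ reveals the bit $b$.

Use one group, with member $\tau$ at offset $|p|+\tau\beta\lambda$. For $\tau\ge1$, this member reads the preceding $\beta$ blocks with $\beta$ heads and takes their bits as $d_\tau$. The transformer first emits $p$. Each subsequent position copies $\nxt_\tau=b_1\cdots b_\beta$ from the latest member. It emits the token of $u_{b_1}\cdots u_{b_\beta}$ determined by its distance from that member. By induction and Theorem~\ref{thm:next}, the digits are the true transitions.

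Let member $t_0$ be the first whose digit enters a halting state. Every position from it onward can find this member, and follows a different rule. With $r=\beta t_0$, these positions emit $y$, the $r$ closing blocks of \eqref{eq:loops}, $q$, and the verdict. A position within a closing block computes the offset of the matching opening block and reads its bit. The response is permitted and has length $O(t_0)$.

Suppose instead that $u_0=u_1$, so $v_0\ne v_1$. Read the deadline $t$, set $r=\beta t$, and emit $pu_0^ry$. Any $r$ blocks from $\{v_0,v_1\}$ may now follow. Use them as above to write exactly $t$ transitions. Then emit $q$ and the verdict.
\end{IEEEproof}

\begin{theorem}[Computing on filler]\label{thm:filler}
There is a constant $C_0$ with the following property. Let $F$ be an infinite context-free format, $M$ a machine, and $m\ge1$ a fixed integer. A hardmax transformer with at most $C_0m$ layers simulates $M$ under $F$ without a deadline at cost $O(4^{\beta t/m})$. If $M$ does not halt, it emits no verdict.
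\end{theorem}

\begin{IEEEproof}
\textit{Epoch} $e$ consists of the offsets $o$ with $\mu_e\le o<\mu_{e+1}$. It has at least $4^e$ positions, each of which obtains $e$ and $2^e$ from the latest offset mark. Let $h=\lfloor e/\beta\rfloor$ and write
\[
o-\mu_e=(\varphi2^e+\omega)(mh+1)+\tau,
\]
where $0\le\tau\le mh$ and $0\le\omega<2^e$. When $h\ge1$ and $\varphi<m$, the positions with given $(e,\varphi,\omega)$ and $\tau\le(\varphi+1)h$ form a group, named $o-\tau$. We say that it belongs to \textit{phase} $\varphi$.

The layers are divided into stages $\varphi=0,\dots,m-1$, each of constant depth. Stage $\varphi$ acts on the groups of phase $\varphi$ as follows.
\begin{enumerate}
\item For $1\le\tau\le\varphi h$, member $\tau$ finds the latest winning group of phase $\varphi-1$ and copies digit $\tau$ of that group.
\item The remaining $h$ digits are the $h$ lowest digits of $\omega$ in base $2^\beta$.
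\item Theorem~\ref{thm:next} is applied, and each member $\tau\ge1$ tests whether $d_\tau=\nxt_{\tau-1}$.
\item Member $(\varphi+1)h$ declares the group \textit{winning} if all these tests succeed.
\end{enumerate}
A group cut short by the end of its epoch does not win.

By induction on $\tau$, the digits of a winning group are the true transitions. Also, every phase which fits completely in its epoch has a winning group. Indeed, by induction on $\varphi$, the copied digits come from a winner in the same epoch. Since $2^{\beta h}\le2^e$, some $\omega$ then supplies the next $h$ transitions.

Let $r$ be the first offset which declares a winner whose last transition ends in a halting state. That state gives the correct verdict, and no such $r$ exists if $M$ does not halt. Suppose $M$ halts within $t$ steps. If $e\ge\beta\lceil t/m\rceil$, then $mh\ge t$. If $e$ also exceeds a constant depending on $m$, then $m2^e(mh+1)\le4^e$, so all phases fit. For the least such $e$, we have $r<\mu_{e+1}=O(4^{\beta t/m})$.

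Take $p,u,y,v,q$ from Theorem~\ref{thm:loops}. A position which has not seen offset $r$ emits the next token of $puuu\cdots$. A position which has seen it emits the next token of $pu^ryv^rq$ followed by the verdict. These strings agree on their first $r$ tokens because $u$ is nonempty. Each token is found from the offset by comparisons and division. The response is permitted and has length $O(r)$.
\end{IEEEproof}

\subsection{Theorems for the Lower Bound}

Fix $k\ge2$, $K=2^\kappa$, and $X=2^\chi$, and write $[K]=\{0,\dots,K-1\}$. Define
\[
A_1=[K],\quad A_{\ell+1}=A_\ell\times[X]\times[K],\quad N_\ell=|A_\ell|.
\]
The data are tables $g_\ell:A_\ell\to[X]$ for $1\le\ell\le k$. A \textit{level-$\ell$ query} consists of $a_\ell\in A_\ell$ and $w_{\ell+1},\dots,w_k\in[K]$. It determines the path
\[
a_{j+1}=(a_j,\,g_j(a_j),\,w_{j+1}),
\]
and its answer is $g_k(a_k)\bmod2$. Tables and queries are uniform and independent.

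Each table $g_j$ has a \textit{record} $Y_j$ of $SN_j$ bits. The record lists $g_j$ and may otherwise be any function of $g_j,\dots,g_k$. A \textit{level-$\ell$ protocol} receives a level-$\ell$ query and a fixed-length advice string $\alpha(g_\ell,\dots,g_k)$. It makes $k-\ell$ passes. Each pass reads $Y_k,\dots,Y_\ell$ in order, updating a memory of $W$ bits once per record. The initial memory, the updates, and the output rule may depend arbitrarily on the query and the advice.

\begin{theorem}[Eliminating passes]\label{thm:pass}
Let $\varepsilon=1/(12k)$ and $S,W\ge1$. If $K\ge3S/\varepsilon^3$ and $X\ge K^kW$, then every level-$1$ protocol without advice errs with probability greater than $1/3$.
\end{theorem}

\begin{IEEEproof}
Consider a level-$\ell$ protocol with error $\delta$ and at most $\varepsilon^2N_\ell$ bits of advice. Write $g_>=(g_{\ell+1},\dots,g_k)$. For $a\in A_\ell$, let $\pi_a$ be the law of $g_\ell(a)$ given $g_>$ and $\alpha$. By subadditivity of entropy,
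\[
\sum_{a\in A_\ell}\bigl(\chi-H(g_\ell(a)\mid g_>,\alpha)\bigr)\le\varepsilon^2N_\ell.
\]
Pinsker's and Jensen's inequalities give
\begin{equation}\label{eq:tv}
\mathbb{E}_{g_>,\alpha,a}\,\|\pi_a-\mathrm{uniform}\|_{\mathrm{TV}}\le\varepsilon.
\end{equation}
If $\ell=k$, the output depends only on $a$ and $\alpha$, so \eqref{eq:tv} implies $\delta\ge1/2-\varepsilon$. If $\ell<k$, we construct a level-$(\ell+1)$ protocol with the same memory, error at most $\delta+2\varepsilon$, and at most $\varepsilon^2N_{\ell+1}$ bits of advice.

\textit{The new advice.} Given $g_>$, draw a uniform table $g_\ell$ and compute the old advice $\alpha$. Then draw $R=X/\varepsilon$ \textit{alternatives} independently and uniformly from the tables $g$ with $\alpha(g,g_>)=\alpha$. The new advice contains:
\begin{enumerate}
\item the string $\alpha$;
\item the record $Y_\ell(g,g_>)$ of each alternative $g$;
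\item for every level-$\ell$ query, the old protocol's memory after it reads $Y_k,\dots,Y_{\ell+1}$ in its first pass.
\end{enumerate}
Item (3) depends only on $\alpha$ and $g_>$, so one copy serves all the alternatives. There are $N_\ell K^{k-\ell}$ level-$\ell$ queries. Dividing the length of the new advice by $N_{\ell+1}=N_\ell XK$ therefore gives at most
\[
\frac{\varepsilon^2}{XK}+\frac{S}{\varepsilon K}+\frac{K^{k-\ell-1}W}{X}.
\]
Each term is at most $\varepsilon^2/3$, the last because it is at most $K^{-2}$.

\textit{The new protocol.} Its query has the form
\[
((a,z,w_{\ell+1}),\,w_{\ell+2},\dots,w_k).
\]
It chooses the first alternative $g$ with $g(a)=z$. If there is none, we count an error. Otherwise it simulates the old protocol on the tables $(g,g_>)$ and the query $(a,w_{\ell+1},\dots,w_k)$, which has the same answer. The entire first pass can be computed from the new advice. In later passes, the update for $Y_\ell$ uses the advice and is merged into the update for $Y_{\ell+1}$. Thus $k-\ell-1$ passes suffice.

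\textit{The error.} Suppose first that $z$ is drawn from $\pi_a$, independently of the alternatives given $g_>,\alpha,a$. The probability that no alternative matches is
\[
\sum_{z\in[X]}\pi_a(z)\,(1-\pi_a(z))^R\le X/R=\varepsilon.
\]
Given a match, the chosen table has the law of $g_\ell$ conditioned on $g_>$, $\alpha$, and $g_\ell(a)=z$. Averaging over $z$, and then over the remaining variables, shows that a match and a wrong answer occur together with probability at most $\delta$. By \eqref{eq:tv}, making $z$ uniform adds at most $\varepsilon$. The total error is at most $\delta+2\varepsilon$. For each $g_>$, fix the best outcome of the random draws to make the advice deterministic.

A level-$1$ protocol with error at most $1/3$ would thus give a level-$k$ protocol with error at most $1/3+2\varepsilon(k-1)=1/2-2\varepsilon$. This is a contradiction.
\end{IEEEproof}

\begin{theorem}[Hard prompts]\label{thm:hard}
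There are a machine $M^*$ and a constant $0<c<1$ with the following property. Let $t\ge2$ and $L^2\log t\le ct$, and put $Q=2^{ct/L}$. There is a distribution $\mathcal D_{t,L}$ on strings $x$ of one length, at most $2^t$, such that:
\begin{enumerate}
\item On every input ending in $x$, the machine $M^*$ halts within $t$ steps. Its verdict $f(x)$ depends only on $x$ and is uniformly distributed.
\item Fix strings $\sigma,\rho$ with $|\rho|\le2Q$. Let $Z$ be a prefix-free set of at most $Q$ strings, each of length at most $Q$ and each labeled by a verdict. Suppose an $L$-layer model has width $s\le2^{ct/L^2}$ on the contexts $\sigma x\rho\zeta$ with $\zeta\in Z$. Then its response to $\sigma x\rho$ begins with a member of $Z$ labeled $f(x)$ with probability less than $2/3$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $C_1\ge1$ be an absolute constant specified below, and set
\[
c=\frac1{1000C_1},\quad k=L+1,\quad \chi=\Bigl\lfloor\frac t{C_1k}\Bigr\rfloor,\quad \kappa=\Bigl\lfloor\frac\chi{2k}\Bigr\rfloor.
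\]
Since $t/L^2\ge1000C_1$, we have
\begin{equation}\label{eq:params}
\chi\ge\frac t{4C_1L},\qquad \kappa\ge\frac t{32C_1L^2}\ge31.
\end{equation}

\textit{The string.} Draw the tables and a level-$1$ query. Count addresses from the right end of $x$. Let $\gamma=\lceil\log\chi\rceil$ and $\nu_\ell=\log N_\ell+\gamma$. Regard $a\in A_\ell$ as a binary number with its earlier components in the lower bits. Store bit $j\in[\chi]$ of $g_\ell(a)$ at the address
\[
a+N_\ell\,j+2^{\nu_\ell}\in[2^{\nu_\ell},2^{\nu_\ell+1}).
\]
The lowest addresses hold a \textit{header}, consisting of $k,\kappa,\chi,\gamma$ in unary and then the query. Its length is at most $9\chi<2^{\nu_1}$. All other symbols are zero, and $|x|=2^{\nu_k+1}$.

\textit{The machine.} The machine $M^*$ first reads the header with a binary counter. At level $\ell$, its address tape holds $a_\ell$, then a $\gamma$-bit counter, then a one. A second tape moves in step and marks where the counter begins. The machine runs the counter through $\chi$ values, copying $g_\ell(a_\ell)$ to a work tape. Each increment takes amortized constant time. If $\ell<k$, it then writes $g_\ell(a_\ell)$, $w_{\ell+1}$, a fresh counter, and a one, starting where the old counter began. If $\ell=k$, it outputs the answer.

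The header and each level take $O(\chi)$ steps. Choose $C_1$ so that both the running time and $\nu_k+1$ are at most $C_1k\chi\le t$. This proves (1).

\textit{The records.} Let block $1$ consist of the addresses below $2^{\nu_1+1}$ outside the header. For $\ell\ge2$, let block $\ell$ consist of the addresses in $[2^{\nu_{\ell-1}+1},2^{\nu_\ell+1})$. From left to right, the prompt contains $\sigma$, blocks $k,\dots,1$, the header, and $\rho$.

By causality, the states in block $\ell$ depend only on $g_\ell,\dots,g_k$. Let $Y_\ell$ list $g_\ell$ and the states $h^0,\dots,h^{L-1}$ of that block. The block has at most $4\chi N_\ell$ positions, so we may take $S=5\chi Ls$.

\textit{The protocol.} For each $\zeta\in Z$, consider the context $\sigma x\rho\zeta$. Its \textit{tail} consists of the header, $\rho$, and $\zeta$, which is at most $t+3Q$ positions. The query determines $h^0$ on every tail.

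In pass $\lambda$, the protocol keeps $h^{\lambda-1}$ and the scan memory for every position of every tail. It advances all these scans across $\sigma$, whose states are constants, then across $Y_k,\dots,Y_1$, and finally across their own tails. This yields $h^\lambda$ on all tails, with memory $W\le2sQ(t+3Q)$.

After $L=k-1$ passes, it tests for each $\zeta$ whether the decoding rule produces every token of $\zeta$ from the preceding ones. This holds exactly when the actual response begins with $\zeta$. At most one $\zeta$ passes, and the protocol outputs its label. If none passes, it outputs an arbitrary bit.

It remains to check the hypotheses of Theorem~\ref{thm:pass}. We have $k,\chi,L\le t\le2^{ct/L^2}$ and $ct/L^2\ge1$. By \eqref{eq:params},
\begin{align*}
3S(12k)^3&\le2^{15}t^5s\le2^{21ct/L^2}\le K,\\
W&\le8Q^3\le Q^6\le\sqrt X.
\end{align*}
Also $K^k\le\sqrt X$, so $K^kW\le X$. Theorem~\ref{thm:pass} proves (2).
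\end{IEEEproof}

\section{Proof Explanation}

\subsection{Choices and Positions}

Within a decoder, information moves only from lower layers to higher ones. The one way back down is through the choice of a token. A dense format offers a choice every constant number of tokens, so a fixed stack of layers can be reused once per machine step.

A sparse format offers almost no choices, but it still supplies positions. Each constant-depth stage of the filler construction tries every possibility for the next $t/m$ transitions. This takes $2^{O(t/m)}$ positions, and the $m$ stages need $O(m)$ layers.

\subsection{Why Enumeration is Necessary}

The hard prompt describes a tree with $L+1$ levels. Each step down the tree uses one table entry and one part of the query. The tables precede the query, so their states cannot be prepared for the particular path. With few permitted responses, the model can in effect descend only one level per layer. Each table entry has $\Theta(t/L)$ bits, which accounts for the exponent.

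\subsection{Assumptions \& Limitations}

The lower bound uses prompts exponentially longer than the running time. For machines which read their whole input, we obtain only the conditional separation in Section~\ref{sec:poly}.

The constructions rely on hardmax, gated units, and an exact position coordinate. We have not minimized $L_0$, and we make no claim about learning. The format must be independent of the prompt, so the results do not classify tasks such as translation.

Theorem~\ref{thm:size} does extend to a model which samples its tokens and, on each prompt, gives a correct permitted response of length at most $T$ with probability at least $2/3$. Since Theorem~\ref{thm:hard} is an average-case statement, it suffices to fix the sampler's random bits.

\section{Discussion}

\subsection{The Parameter Inefficiency Conjecture}

The two parts of Roberts's proposal have different answers. Turing completeness is lost under a context-free format only if the format is finite, by Theorems~\ref{thm:main} and~\ref{thm:filler}. The claim about size holds whenever the format is not dense.

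To see this, let $F$ be finite or sparse. Allow a different model for each $t$, and require it to simulate $M^*$ at polynomial cost. If $L^2\log t\le ct$, then $2^{ct/L}$ is superpolynomial, so \eqref{eq:size} fails for large $t$. Hence
\[
L>\sqrt{ct/\log t}\qquad\text{or}\qquad s>2^{ct/L^2}.
\]
At fixed depth and precision polynomial in $t$, the product of dimension and head count must be exponential in $t$. Under a dense format, one fixed transformer suffices.

Roberts also suggested adding a second tape. Model it by two hidden tokens which may be written freely before the visible response. These supply $u_0\ne u_1$ in \eqref{eq:loops}, with $p,v_0,v_1,q$ empty and $y\in F$. The exponential requirement then disappears for every format.

\subsection{Causal B Machines and the Order of Choices}

Roberts compared decoders to Wang's non-erasing B machines \cite{wang}, further restricted to writing from left to right. That restriction explains the role of the deadline. In the format
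\[
F_\star=\{\mathtt a^mw:\ m\ge0,\ w\in\{0,1\}^m\},
\]
a model must decide how much room it needs before it can use any. This format is dense, and it has the same growth as its reversal.

\begin{theorem}[A format and its reversal]
Without a deadline, every machine is simulated under the reversal of $F_\star$ by a hardmax transformer at cost $O(t)$. However, there is a machine whose simulation under $F_\star$ without a deadline costs $2^{\Omega(t)}$ for every fixed model.
\end{theorem}

\begin{IEEEproof}
For the reversal, use Theorem~\ref{thm:dense} with $u_b=b$ and $v_0=v_1=\mathtt a$.

For the second claim, let the machine run $M^*$ and reject if $M^*$ rejects. Otherwise it computes from the header the length of the string just examined. It then simulates $M^*$ on the input with that suffix removed, and returns the verdict.

Suppose a fixed $L$-layer model has cost $T_1\le2^{ct_1/(4L^2)}$ at some sufficiently large $t_1$. Let $t_2=\lfloor2^{ct_1/(2L^2)}\rfloor$. Draw $x_j$ from $\mathcal D_{t_j,L}$ independently for $j=1,2$, and use the prompt $x_2x_1\$$. The model has width $O(t_2)$ on all contexts below, which is small enough for Theorem~\ref{thm:hard} at both $t_1$ and $t_2$.

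Let $E$ be the event that one of the first $T_1$ response tokens is not $\mathtt a$. If $f(x_1)=\textsf{no}$, the machine halts within $t_1$ steps, so $E$ holds. Apply Theorem~\ref{thm:hard} at $t_1$, with $\sigma=x_2$ and $\rho=\$$. Let $Z$ contain $\mathtt a^{T_1}$, labeled \textsf{yes}, and the strings $\mathtt a^jz$ with $j<T_1$ and $z\in\{0,1,\textsf{yes},\textsf{no}\}$, labeled \textsf{no}. The label is wrong exactly when $E$ holds and $f(x_1)=\textsf{yes}$. This event therefore has probability greater than $1/3$.

Since $f(x_1)$ is uniform, we can fix $x_1$ with $f(x_1)=\textsf{yes}$ and $\Pr_{x_2}[E]>2/3$. On $E$, the response is one of fewer than $2^{T_1+1}$ permitted responses of length at most $2T_1$, and its verdict is $f(x_2)$. Here $T_1=O(\sqrt{t_2})$ and $|x_1|\le2^{t_1}=t_2^{O(1)}$. This contradicts Theorem~\ref{thm:hard} at $t_2$, with $\sigma$ empty and $\rho=x_1\$$.
\end{IEEEproof}

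\subsection{Responses of Polynomial Length}\label{sec:poly}

The classification also addresses the question left open in \cite{crane}. Let $F\subseteq w_1^*\cdots w_d^*$, and let responses have length polynomial in $|x|$. Suppose the next-token function is in uniform $\mathsf{TC}^0$, as it is for standard log-precision transformers \cite{parallel}. There are polynomially many candidate responses, indexed by $d$ exponents and a verdict. Every token of every candidate can be checked in parallel, so the language decided is in uniform $\mathsf{TC}^0$. A grammar mask does not change this. The permitted prefixes form a bounded context-free language, whose exponent tuples form a semilinear set \cite{gs} and can be tested in the same class.

If $F$ is dense, Theorem~\ref{thm:dense} decides every language in $\mathsf P$, since the transformer can compute a polynomial deadline from $|x|$. Thus, unless $\mathsf P$ equals uniform $\mathsf{TC}^0$, the bound of \cite{crane} extends to exactly the sparse formats among the infinite context-free ones.

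\subsection{Formats on Characters}

Applications often constrain characters rather than tokens, and one text may have many tokenizations \cite{tokens}. Suppose every character and every pair of characters is a token, and every tokenization is accepted. An infinite context-free format on characters contains the texts $pu^ryv^rq$.

Let $c_1c_2c_3$ be the first three characters of $u^3$. Tokenizing them as $(c_1c_2)(c_3)$ or as $(c_1)(c_2c_3)$, and the rest singly, gives two different token words $u_0,u_1$ of equal length. Take $v_0=v_1=v^3$. Theorem~\ref{thm:dense} then gives linear cost without a deadline, while the visible text reveals only the running time and the verdict. For example, a row of dots forces exponential cost if the only token is one dot, but permits linear cost if two dots are also a token.

\section{Conclusion}

For fixed log-precision transformers simulating random-access machines with a deadline, every context-free format has linear, exponential, or infinite cost. The case is decided by the growth of the format, and in the exponential case the exponent is inversely proportional to depth. On long prompts, this confirms that an output format can force a model to be large, and that a second tape removes the need.

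Future work should consider formats which depend on the prompt. It also remains to classify the dense, non-regular formats when no deadline is given, where the order of a model's choices matters as well as their number.

\end{document}
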